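# The Critical Communication Rate for Mergeability in Noisy Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A single final averaging of the local models can rescue decentralized training with very little communication. We determine how little is needed, and what the averaged model is, for a diffusion model with normalized neurons, injected noise of temperature $\tau$, and gossip with uniformly random peers at rate $\gamma$.

For wide two-layer networks, many agents and arbitrarily heterogeneous data, we prove that at equilibrium the merged neurons solve a rate–distortion problem for the local neurons. For sign-symmetric neurons this gives an exact critical rate $\gamma_c=\tau/\sigma^2$, where $\sigma^2$ is a sub-Gaussian constant of the networks that the agents would learn alone. Below $\gamma_c$ the merged network collapses to zero. Above it, the merged neurons keep a positive mean squared norm.

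We also prove guarantees out of equilibrium. For every smooth architecture with identical local losses, a final communication window of length linear in the number of agents brings the consensus error per $d$-dimensional neuron down to about $d\tau/\gamma$, from any state. Finally, take wide two-layer networks under strong class-symmetric label skew, with a realizable posterior and locally fitted output biases. Arbitrarily weak late gossip, at correspondingly low noise, makes the merged model nearly Bayes optimal while the local models stay at chance accuracy. Our bounds on the window length are exponential in $1/\tau$.

## 1 Introduction

In decentralized learning, agents train on their own data and exchange parameters with a few peers. Zhu et al. (2026) found that such training can be far more successful than the local models suggest. With sparse gossip and heterogeneous data, each local model has poor global accuracy, yet one final parameter average performs well. This holds from different initializations and without any matching of neurons. It fails when gossip is switched off, and communication helps most when it comes late.

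Their analysis gives a sufficient condition under which the merged model matches the rate of parallel SGD. It starts from a common initialization and assumes progressive sharpening. The boundary between "limited" and "too little" communication remains unknown, as does the mechanism that aligns the neurons.

> **Question:** *How much communication makes local networks mergeable, when must it be spent, and what network does the merging produce?*

We study this question for noisy gradient training in the small-step limit. Noise lets the neurons of different agents drift into unrelated positions, and gossip pulls together the neurons that share an index. The competition can be solved exactly, including when gossip is much weaker than the curvature of the loss.

> **Main Finding:** *For wide two-layer networks at equilibrium, gossip followed by averaging performs optimal lossy compression of the local neurons. The ratio $\gamma/\tau$ sets the fidelity. For sign-symmetric neurons, the merged network vanishes exactly when the optimal code carries no information.*

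**Our Contributions** are summarized below. All concern the diffusion of Section 3.1.

- **The merged network and the critical rate.** For two-layer networks with convex losses and arbitrary heterogeneity, we characterize the merged network at equilibrium (Theorem 1). Under sign symmetry we find the exact critical rate, which always lies in $[\tau,d\tau]$ (Theorem 2). The errors vanish as the width and the number of agents grow, at any relative speed.
- **Mergeability before equilibrium.** For any smooth architecture with identical losses, we prove a consensus bound whose leading term does not depend on the landscape (Theorem 3). For two-layer networks it is uniform in the width and extends to heterogeneous losses with an explicit extra term (Theorem 4). Both hold from any state, in time linear in the number of agents.
- **Merging gain and communication allocation.** Under the label-skew model of Assumption 4, one merging turns chance-level local models into a nearly Bayes-optimal one. The same budget fails when it is spent early, or uniformly over a long horizon (Theorem 5).

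## 2 Related Work

**Communication in Decentralized Learning.** Standard analyses bound the consensus error through gradient norms and the mixing rate (Koloskova et al., 2020; Kong et al., 2021), as does the sufficient condition of Zhu et al. (2026). Such bounds are vacuous when gossip is weak compared with the gradients. Li et al. (2026) analyze feature learning by local two-layer CNNs from a shared initialization. Arola-Fernández and Lacasa (2023) predict and observe phase transitions in coupled networks, using a coarse-grained theory for linear networks. Elastically coupled replicas appear in Zhang et al. (2015) and Baldassi et al. (2016).

**Model Merging and Optimal Transport.** Neurons are usually aligned by an explicit matching or barycenter computation (Singh and Jaggi, 2020; Akash et al., 2022; Ainsworth et al., 2023). Ferbach et al. (2024) prove linear mode connectivity after such a matching. In our setting the dynamics performs the matching. The object it produces is an entropic barycenter, whose shrinkage to a point is known for Gaussians (Janati et al., 2020; Chizat, 2023). For one source distribution this is Shannon's rate–distortion problem (Berger, 1971), whose phase transitions were studied by Rose (1994).

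**Mean-Field Langevin Dynamics and Spin Systems.** We use the convex formulation of noisy two-layer training (Mei et al., 2018; Nitanda et al., 2022), and the finite-width comparison of Nitanda (2024) and Chewi et al. (2024). Our Gaussian auxiliary variable is the Hubbard–Stratonovich transform, as used by Ellis and Newman (1978) and Bauerschmidt and Bodineau (2019). At equilibrium, Theorem 3(a) is a complete-graph form of the infrared bound of Fröhlich et al. (1976). Extracting guarantees from small Fisher information before mixing is an idea of Balasubramanian et al. (2022) and Liu et al. (2024).

## 3 Notations and Preliminaries

### 3.1 Non-IID Decentralized Learning with Noise

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge2$, with uniform probability measure $\omega$. Let $\mathbb B$ be the closed unit ball. A model consists of $N$ normalized *neurons*. Agent $k\in[m]$ holds $\theta_k=(w_{k,1},\dots,w_{k,N})\in\mathbb S^N$ and has a loss $\mathcal L_k$ defined on $\mathbb B^N$. We write $\operatorname{avg}$ for a uniform average and put $\bar w_i=\operatorname{avg}_k w_{k,i}$.

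Consider the following algorithm with step size $\eta$. Each agent takes a gradient step of size $N\eta$ and adds Gaussian noise of variance $2\tau\eta$ per coordinate. With probability $R$, it also moves a fraction $\eta\gamma/R$ towards one uniformly random agent. It then renormalizes its neurons. We study the limit $\eta\to0$:

$$
dw_{k,i}=\mathrm P_{w_{k,i}}\Big[-N\nabla_i\mathcal L_k(\theta_k)\,dt+\gamma(\bar w_i-w_{k,i})\,dt+\sqrt{2\tau}\circ dB_{k,i}\Big]. \tag{1}
$$

Here $\mathrm P_w$ is the tangent projection and the $B_{k,i}$ are independent Brownian motions. Put $\kappa=\gamma/\tau$. The process is reversible with respect to the *equilibrium* $\Pi=Z^{-1}e^{-H}\omega^{\otimes mN}$, where

$$
H=\frac N\tau\sum_k\mathcal L_k(\theta_k)+\frac\kappa2\sum_{k,i}|w_{k,i}-\bar w_i|^2 .
$$

**Definition 1 (Final window).** Time $0$ marks the start of the last phase of training, during which the rate is $\gamma$. The state at time $0$ is arbitrary. We write $\mathbb E_T$ for the expectation at a merging time drawn uniformly from $[1,1+T]$, and $\mathbb E_\infty$ for the expectation under $\Pi$.

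### 3.2 Mergeability

The *merged model* is $\bar\theta=(\bar w_1,\dots,\bar w_N)$. Its alignment and the consensus error are

$$
M=\operatorname{avg}_i|\bar w_i|^2,\qquad \Xi^2=\operatorname{avg}_{k,i}|w_{k,i}-\bar w_i|^2=1-M .
$$

We say that the merged model *collapses* when $\mathbb EM\to0$. Following Zhu et al. (2026), models are *mergeable* when the global risk of $\bar\theta$ is at most their average global risk. Equation (2) below links both notions to the network output.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $\mathcal L_k$ is smooth, and $|N\nabla_i\mathcal L_k|\le G^2$ on $\mathbb S^N$.

This is assumed throughout. Any smooth architecture satisfies it for some $G$.

**Assumption 2 (Two-layer networks).** We have $\mathcal L_k(\theta)=F_k(f_\theta)$ with $f_\theta=\operatorname{avg}_i\phi(w_i)$. The map $\phi$ is smooth from $\mathbb B$ to the bounded vector-valued functions of the input, with the supremum norm, and $\|\phi\|,\|D\phi\|,\|D^2\phi\|\le G$. On the closed convex hull of $\phi(\mathbb B)\cup\{0\}$, each $F_k$ is convex and $DF_k$ is bounded by $G$ and $G$-Lipschitz.

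For a probability measure $\rho$ on $\mathbb S$, put $f_\rho=\int\phi\,d\rho$ and $\mathcal L_k(\rho)=F_k(f_\rho)$. No relation between the different $F_k$ is assumed.

**Assumption 3 (Sign symmetry).** Each $\mathcal L_k$ is unchanged when one neuron changes sign. For two-layer networks we require $\phi(-w)=\phi(w)$ and $\phi(0)=0$.

An example is any multiple of $\phi(a,u)(x)=a\tanh\langle u,x\rangle$, with bounded inputs and the cross-entropy loss. Deep residual networks whose blocks are sums of such neurons satisfy Assumptions 1 and 3.

Under Assumption 2, Taylor expansion at $\bar w_i$ gives the first bound below. With Assumption 3, expansion at $0$ gives the second:

$$
\|f_{\bar\theta}-\operatorname{avg}_kf_{\theta_k}\|\le\tfrac G2\,\Xi^2,\qquad \|f_{\bar\theta}\|\le\tfrac G2\,M. \tag{2}
$$

By convexity, the models are therefore mergeable up to an error $G^2\Xi^2/2$. A collapsed model is the zero function in the limit.

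Unless stated otherwise, $\gamma>0$ and $C$ depends only on $(d,G,\tau,\gamma)$. We use two error terms:

$$
\epsilon_{m,N}=\frac{2G^3}{\tau N}+\frac d{2m}\Big(1+\log\big(1+\tfrac{\kappa m}d\big)\Big),\qquad
\mathrm{err}=\frac mT+\frac1m+\frac1{\sqrt N}.
$$

### 4.2 The Merged Network at Equilibrium

For $\rho$ on $\mathbb S$ and $\nu$ on $\mathbb R^d$ with finite second moment, define

$$
\mathsf T(\rho,\nu)=\inf_{w\sim\rho,\;z\sim\nu}\Big\{I(w;z)+\frac\kappa2\mathbb E|w-z|^2\Big\},
$$

where the infimum is over couplings and $I$ is mutual information. Let

$$
\Psi_k(\rho)=\frac{\mathcal L_k(\rho)}\tau+\mathrm{KL}(\rho\|\omega),\qquad
J_k(\nu)=\min_\rho\{\Psi_k(\rho)+\mathsf T(\rho,\nu)\},\qquad J=\operatorname{avg}_kJ_k .
$$

The minimizer $\rho_k^\nu$ is unique (Lemma B.1), and we call it the *best response* of agent $k$ to $\nu$. Write $\rho_k^0=\arg\min\Psi_k$. This is the infinitely wide network that agent $k$ learns alone, and it does not depend on $\gamma$.

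> **Theorem 1 (Law of the Merged Network).** Suppose Assumption 2 holds, and let $\bar\nu=\operatorname{avg}_i\delta_{\bar w_i}$. At equilibrium there is a random measure $\nu$ with $\mathbb E_\infty W_2^2(\nu,\bar\nu)\le d/(\kappa m)$ and the following properties.
>
> (a) It nearly minimizes $J$: $\ \mathbb E_\infty J(\nu)\le\inf J+\epsilon_{m,N}$.
>
> (b) The local networks are best responses. For every $k$ and every measurable $\psi$ with $|\psi|\le1$,
> $$\mathbb E_\infty\Big|\operatorname{avg}_i\psi(w_{k,i})-\int\psi\,d\rho_k^\nu\Big|\le\frac{2+2G^3/\tau}{\sqrt N}.$$
>
> (c) It is a nearly optimal code for them:
> $$\mathbb E_\infty\Big[\operatorname{avg}_k\mathsf T(\rho^\nu_k,\nu)-\inf_{\nu'}\operatorname{avg}_k\mathsf T(\rho^\nu_k,\nu')\Big]\le\epsilon_{m,N}.$$

**Remark 1 (Rate–Distortion).** With identical losses, $\inf_{\nu'}\mathsf T(\rho,\nu')$ is Shannon's rate–distortion Lagrangian for the source $\rho$. The merged neurons form the optimal codebook. With heterogeneous losses, all agents share one codebook.

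We next ask when this codebook is trivial. Define

$$
\Lambda(v)=\operatorname{avg}_k\log\int e^{\langle v,w\rangle}d\rho_k^0,\qquad
\sigma^2=\sup_{v\ne0}\frac{2\Lambda(v)}{|v|^2},\qquad
\lambda=\lambda_{\max}\Big(\operatorname{avg}_k\int ww^\top d\rho_k^0\Big).
$$

> **Theorem 2 (Critical Communication Rate).** Suppose Assumptions 2 and 3 hold. Put
> $$\gamma_c=\tau/\sigma^2,\qquad s=|\tau/\gamma_c-\tau/\gamma|.$$
> Then $\tau\le\gamma_c\le\tau/\lambda\le d\tau$, and the following hold.
>
> (a) If $\gamma<\gamma_c$, then $\ \mathbb E_\infty M\le\dfrac{2\epsilon_{m,N}}{\kappa^2s}$.
>
> (b) If $\gamma>\gamma_c$, then $\ \mathbb E_\infty M\ge\dfrac{s^3e^{-\kappa}}{576\,\kappa^2}-\dfrac{2\epsilon_{m,N}}{\kappa^2s}-\dfrac d{\kappa m}$.
>
> (c) If $\gamma>\tau/\lambda$, then from any state $\ \mathbb E_TM\ge\dfrac{(\lambda-\tau/\gamma)^4}{256\,\kappa^2}-C\,\mathrm{err}$.

For a fixed mixture of agent types, $\gamma_c$ depends on neither $m$ nor $N$. As both grow, the merged network collapses for every $\gamma<\gamma_c$ and for no $\gamma>\gamma_c$.

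**Remark 2 (Feature Learning and Heterogeneity).** A constant loss gives $\rho_k^0=\omega$ and $\gamma_c=d\tau$. Shared features lower the threshold. If every $\rho_k^0$ gives mass at least $p$ to a common cap $\{\langle w,e\rangle\ge1/2\}$ with $|e|=1$, then the choice $v=4\log(1/p)\,e$ gives $\gamma_c\le8\tau\log(1/p)$ in every dimension. In the other direction, Jensen's inequality shows that $\gamma_c$ is at least the threshold computed from the pooled law $\operatorname{avg}_k\rho_k^0$.

### 4.3 Convergence Analysis

The coupled system need not mix rapidly when $m$ is large. Mergeability does not require it to mix.

> **Theorem 3 (Any Architecture, Any History).** The following hold from any state.
>
> (a) If all $\mathcal L_k$ are equal, then
> $$\mathbb E_T\,\Xi^2\le\frac{d\tau}\gamma+C_N\Big(\frac mT+\frac1m\Big),$$
> where $C_N$ depends only on $(d,G,\tau,\gamma,N)$.
>
> (b) Suppose Assumption 3 holds, with arbitrary heterogeneity. If $0\le\gamma\le c\tau$ for some $c<1$, then
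> $$\mathbb E_TM\le C'\Big(\frac1T+\frac1m\Big),$$
> where $C'$ depends only on $(d,G,\tau,c)$.

The leading term in (a) does not see barriers, curvature or depth. Its constant $d$ cannot be lowered, since for a constant loss Theorem 2 gives $\Xi^2\to1$ whenever $\gamma<d\tau$.

For two-layer networks we can remove the dependence on $N$ and allow heterogeneity. Let $a_k^\nu(z)=\mathbb E[w\mid z]$ under the optimal coupling of $\rho_k^\nu$ and $\nu$. We measure heterogeneity by

$$
\zeta^2(\nu)=\int\operatorname{avg}_k\big|a_k^\nu-\operatorname{avg}_la_l^\nu\big|^2d\nu,\qquad
\zeta^2=\sup\Big\{\zeta^2(\nu):\int|z|^2d\nu\le4\Big\}.
$$

> **Theorem 4 (Wide Networks).** Suppose Assumption 2 holds. From any state:
>
> (a) $\mathbb E_T\,\Xi^2\le d\tau/\gamma+\zeta^2+C\,\mathrm{err}$.
>
> (b) $\operatorname{avg}_k\mathbb E_T\mathcal L_k(\theta_k)\le\operatorname{avg}_k\min_\rho\{\mathcal L_k(\rho)+\tau\mathrm{KL}(\rho\|\omega)\}+2\gamma+C\,\mathrm{err}$.
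>
> (c) If the losses are equal, then $\zeta=0$. More generally, suppose they come from a fixed finite family whose members have the same set of minimizing measures, and that this set contains a measure with finite $\mathrm{KL}(\cdot\|\omega)$. Then $\zeta\to0$ as $\tau\to0$ with $\kappa$ fixed, uniformly in $m$.

With identical losses, Theorem 4 and (2) place the merged risk within $2\gamma+G^2d\tau/(2\gamma)+C\,\mathrm{err}$ of the regularized global optimum.

**Table 1.** Analyses of communication between neural networks. The settings differ, so no row implies another.

| Work | Setting | Initialization | Conclusion |
|---|---|---|---|
| Zhu et al. (2026) | Large-step SGD, progressive sharpening | Shared | Sufficient condition that tightens with $m$ |
| Arola-Fernández and Lacasa (2023) | Coarse-grained linear networks | Random | Predicted transitions |
| Li et al. (2026) | Two-layer CNN, signal–noise data | Shared | Risk bounds for local models |
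| This paper | Diffusion (1) | Arbitrary | Exact equilibrium threshold for wide two-layer networks; finite-window bounds |

**Comparison and Technical Novelty.** Contraction arguments need gossip to dominate the negative curvature of the loss. Uniform log-Sobolev inequalities for the whole system need conditions on its free energy (Bauerschmidt et al., 2025). We use neither. We perturb the merged model by a small Gaussian $z$. Given $z$, the agents are nearly independent at most times, whether or not the system has mixed. One integration by parts in $z$ then bounds their conditional variance by $1/\kappa$ in every direction (Lemma B.3). For wide networks we apply this to one neuron index at a time, and use convexity to identify the conditional laws (Lemma B.4).

### 4.4 A Theoretical Explanation for Communication Allocation

**Assumption 4 (Label skew).**

- The global distribution $\mathcal D$ has $K\ge2$ equally likely classes. Its posterior is $\operatorname{softmax}(g^*)$, where $g^*=f_{\rho^*}+b^*$, $b^*\in\mathbb R^K$ and $\mathrm{KL}(\rho^*\|\omega)<\infty$.
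- For each class $j$, exactly $m/K$ agents have prior $1-\alpha$ on $j$ and $\alpha/(K-1)$ on each other class, with $0<\alpha<1$. All share the class-conditional laws of $\mathcal D$.
- The skew is strong: $\ell:=\log\frac{(1-\alpha)(K-1)}\alpha>o:=\sup_x\max_{y,y'}(g^*_y-g^*_{y'})(x)$.
- Each agent minimizes its population cross-entropy and keeps an output bias $b_k\perp\mathbf 1$ at its local optimum. Thus $F_k(f)$ is the minimum over $b$ of the local cross-entropy of $f+b$. The biases are not gossiped, and the final merging averages them.

The last item idealizes the fact that an output bias learns about $N$ times faster than a neuron under a common learning rate. Let $\mathrm{CE}$ and $\mathrm{Acc}$ denote cross-entropy and accuracy on $\mathcal D$, with Bayes values $\mathrm{CE}^*$ and $\mathrm{Acc}^*$.

> **Theorem 5 (Merging Gain and Late Communication).** Suppose Assumptions 2–4 hold and fix $\varepsilon\in(0,1)$. For every sufficiently small $\tau$, and then for all sufficiently large $m$, $N$ and $T/m$, the following hold from any state.
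>
> (a) At the rate $\gamma=2Gd\tau/\varepsilon$,
> $$\mathbb E_T\mathrm{CE}(\text{merged})\le\mathrm{CE}^*+\varepsilon,\qquad \mathbb E_T\mathrm{Acc}(\text{merged})\ge\mathrm{Acc}^*-\varepsilon,$$
> $$\operatorname{avg}_k\mathbb E_T\mathrm{Acc}(\text{agent }k)\le1/K+\varepsilon .$$
>
> (b) At every rate in $[0,\tau/2]$, $\ \mathbb E_T\mathrm{CE}(\text{merged})\ge\log K-\varepsilon$.

**Practical Guidance.** Measure communication by the budget $\int\gamma(t)\,dt$. Part (a) uses the budget $\mathcal B=\gamma(T+1)$, however long the preceding training was, and needs no earlier communication. Three ways of spending $\mathcal B$ can now be compared.

- *In the final window:* the merged model is nearly Bayes optimal.
- *Before the final window:* part (b) applies with rate $0$, so the merged cross-entropy is at chance level. This holds even if the agents once agreed exactly.
- *Uniformly over a horizon longer than $2\mathcal B/\tau$:* part (b) applies again.

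## 5 Implications and Discussions

**Model Merging.** Weak gossip solves an entropic matching problem between neurons, which explains why no permutation step is needed in this model. Under label skew the hidden layers align, while the outputs differ by the log-priors familiar from logit adjustment (Menon et al., 2021). Merging cancels these priors. This accounts for a large merging gain from local models that all look poor.

**Decentralized Learning.** The quantity that controls alignment is the ratio of communication to noise. Its critical value can be computed from networks trained without communication. This suggests tying the gossip rate to the noise level near the end of training.

## References

- S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: merging models modulo permutation symmetries. ICLR, 2023.
- A. K. Akash, S. Li, N. García Trillos. Wasserstein barycenter-based model fusion and linear mode connectivity of neural networks. arXiv:2210.06671, 2022.
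- L. Arola-Fernández, L. Lacasa. An effective theory of collective deep learning. arXiv:2310.12802, 2023.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.
- C. Baldassi et al. Unreasonable effectiveness of learning neural networks. PNAS, 2016.
- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.
- R. Bauerschmidt, T. Bodineau, B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372, 2025.
- T. Berger. *Rate Distortion Theory.* Prentice-Hall, 1971.
- S. Chewi, A. Nitanda, M. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440, 2024.
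- L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844, 2023.
- R. Ellis, C. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. Z. Wahrsch. Verw. Gebiete, 1978.
- D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.
- J. Fröhlich, B. Simon, T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. Comm. Math. Phys., 1976.
- H. Janati, M. Cuturi, A. Gramfort. Debiased Sinkhorn barycenters. ICML, 2020.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
- L. Kong, T. Lin, A. Koloskova, M. Jaggi, S. Stich. Consensus control for decentralized deep learning. ICML, 2021.
- G. Li, M. Ding, Y. Tao, S. Fu, Y. Chen, D. Wang. How communication shapes convergence and generalization in decentralized training: a feature learning perspective. arXiv:2612.37375, 2026.
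- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. arXiv:2405.20849, 2024.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- A. Menon et al. Long-tail learning via logit adjustment. ICLR, 2021.
- A. Nitanda. Improved particle approximation error for mean field neural networks. NeurIPS, 2024.
- A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
- K. Rose. A mapping approach to rate-distortion computation and analysis. IEEE Trans. Inf. Theory, 1994.
- S. P. Singh, M. Jaggi. Model fusion via optimal transport. NeurIPS, 2020.
- S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.
- T. Zhu, T. Zhang, M. Wang, Z. Zhou, C. Wang. On the surprising effectiveness of a single global merging in decentralized learning. ICLR, 2026. arXiv:2507.06542.

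## Appendix A: Limitations and Potential Questions

**Q: Do the theorems cover the experiments of Zhu et al. (2026)?**

**A:** Not literally. We use injected isotropic noise, normalized neurons and small mixing weights. Minibatch noise alone, full pairwise averaging and fixed sparse graphs are not covered.

**Q: How long is the final window?**

**A:** It is linear in $m$ and, for two-layer networks, independent of $N$. The constants are exponential in $1/\tau$ and $\kappa$, and $C_N$ is also exponential in $N$. We do not claim polynomial-time learning.

**Q: Is the merged model accurate as soon as $\gamma>\gamma_c$?**

**A:** Theorem 2 locates the onset of alignment. Our accuracy guarantees need $\gamma$ to be a large multiple of $d\tau$, and $\zeta$ to be small.

**Q: Is $\gamma_c$ also the threshold in a finite window?**

**A:** For windows of linear length we prove collapse below $\tau$ and alignment above $\tau/\lambda$. Between these values our result is an equilibrium statement.

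## Appendix B: Theory

We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and the Gibbs variational inequality

$$
\int U\,d\mu\le\mathrm{KL}(\mu\|q)+\log\int e^Udq .
$$

We also use three facts from Bakry et al. (2014, Chapter 5). The measure $\omega$ satisfies the log-Sobolev inequality $\mathrm{KL}(\mu\|\omega)\le c_d\int|\nabla\log\frac{d\mu}{d\omega}|^2d\mu$. A product of measures satisfies it with the largest constant of its factors. A change of density whose logarithm has oscillation $b$ multiplies the constant by at most $e^b$.

**The auxiliary variable.** Given the neurons, let $z_i=\bar w_i+\xi_i/\sqrt{\kappa m}$ with independent standard Gaussians $\xi_i$. The $z_i$ are almost surely distinct. Put $\nu=\operatorname{avg}_i\delta_{z_i}$. Then

$$
\mathbb EW_2^2(\nu,\bar\nu)\le\frac d{\kappa m},\qquad \mathbb E\int|z|^2d\nu=\mathbb EM+\frac d{\kappa m}. \tag{B.1}
$$

We have $\sum_k|w_{k,i}-z_i|^2=\sum_k|w_{k,i}-\bar w_i|^2+m|z_i-\bar w_i|^2$. So if the neurons have law $h\Pi$, the joint density of $(w,z)$ is proportional to

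$$
h(w)\prod_k\exp\Big(-\frac N\tau\mathcal L_k(\theta_k)-\frac\kappa2\sum_i|w_{k,i}-z_i|^2\Big). \tag{B.2}
$$

**Removing one neuron.** Under Assumption 2, put $f^{-i}=f_\theta-\phi(w_i)/N$. Let $q_1,\dots,q_N$ be probability measures on $\mathbb S$, let $f'=\operatorname{avg}_if_{q_i}$, and let $r$ be a linear functional. Since $\|DF_k(f_\theta)-DF_k(f^{-i})\|\le G^2/N$,

$$
\langle DF_k(f_\theta)-r,\,f_\theta-f'\rangle\le\operatorname{avg}_i\langle DF_k(f^{-i})-r,\,\phi(w_i)-f_{q_i}\rangle+\frac{2G^3}N. \tag{B.3}
$$

If the $w_i\sim q_i$ are independent, convexity and (B.3) with $r=0$ give

$$
\mathbb EF_k(f_\theta)\le F_k(f')+2G^3/N. \tag{B.4}
$$

### B.1 Equilibrium

For a law $Q$ of $(w,z)$ with marginals $Q_w$ and $\nu$, define

$$
\mathcal J_k(Q)=\frac{\mathcal L_k(Q_w)}\tau+\mathrm{KL}(Q\|\omega\otimes\nu)+\frac\kappa2\mathbb E_Q|w-z|^2 .
$$

Since $\mathrm{KL}(Q\|\omega\otimes\nu)=\mathrm{KL}(Q_w\|\omega)+I(w;z)$, its infimum for fixed $\nu$ is $J_k(\nu)$.

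> **Lemma B.1 (Best Response).** Under Assumption 2, for each fixed $\nu$, $\mathcal J_k$ has a unique minimizer $P_k^\nu=q_k^\nu(dw|z)\nu(dz)$. Write $\rho_k^\nu$ for its first marginal and $f_k^\nu=f_{\rho_k^\nu}$. Then
> $$q_k^\nu(dw|z)\propto\exp\big(-\langle DF_k(f_k^\nu),\phi(w)\rangle/\tau+\kappa\langle w,z\rangle\big)\,\omega(dw).$$
> Every $Q$ with second marginal $\nu$ satisfies
> $$\mathcal J_k(Q)\ge J_k(\nu)+\mathrm{KL}(Q\|P_k^\nu). \tag{B.5}$$

*Proof.* The admissible set is weakly compact. The functional is lower semicontinuous and finite at $\omega\otimes\nu$, so a minimizer $P$ exists.

Replace $F_k$ by its tangent at $f_{P_w}$, and call the result $\mathcal J^{\rm lin}$. It is convex, lies below $\mathcal J_k$, and agrees with it at $P$. Along $(1-t)P+tQ$ the two differ by $O(t^2)$. Hence $P$ also minimizes $\mathcal J^{\rm lin}$.

The Gibbs principle, applied for each $z$, identifies the kernel of $P$. It also gives $\mathcal J^{\rm lin}(Q)=\mathcal J^{\rm lin}(P)+\mathrm{KL}(Q\|P)$. This proves (B.5) and uniqueness. ∎

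Taking $\nu=\delta_0$ gives

$$
\Psi_k(\rho)\ge\Psi_k(\rho_k^0)+\mathrm{KL}(\rho\|\rho_k^0). \tag{B.6}
$$

The same case shows that $\rho_k^0$ is even under Assumption 3. Inequality (B.5) also shows that $f_k^\nu$ depends continuously, hence measurably, on the distinct atoms $z_1,\dots,z_N$.

**Proof of Theorem 1.**

**Step (A): One agent given $z$.** Let $Z_k(z)$ be the integral over $\theta_k$ of the $k$-th factor in (B.2). Let $Q_k=\bigotimes_iq_k^\nu(\cdot|z_i)$ and

$$
B_k(\theta)=F_k(f_\theta)-F_k(f_k^\nu)-\langle DF_k(f_k^\nu),f_\theta-f_k^\nu\rangle\ge0 .
$$

By the formula in Lemma B.1, the $k$-th factor times $\omega^{\otimes N}$ equals $e^{-NJ_k(\nu)}e^{-NB_k/\tau}Q_k$. Therefore

$$
Z_k(z)\le e^{-NJ_k(\nu)}. \tag{B.7}
$$

Let $\Pi_k^z$ be the conditional law of $\theta_k$ given $z$. Jensen's inequality and (B.4) give

$$
\mathrm{KL}(\Pi_k^z\|Q_k)\le-\log\mathbb E_{Q_k}e^{-NB_k/\tau}\le\frac N\tau\mathbb E_{Q_k}B_k\le\frac{2G^3}\tau .
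$$

Let $X$ be the absolute difference in (b). Hoeffding's lemma gives $\mathbb E_{Q_k}e^{\sqrt NX}\le2e^{1/2}$. The variational inequality now proves (b).

**Step (B): The partition function.** Fix any $\nu'$. Draw $y_1,\dots,y_N$ independently from $\nu'$. Given these, draw the $w_{k,i}\sim q_k^{\nu'}(\cdot|y_i)$ independently. The variational inequality gives

$$
-\log Z\le\mathbb E[H\mid y]+\sum_{k,i}\mathrm{KL}\big(q_k^{\nu'}(\cdot|y_i)\,\|\,\omega\big).
$$

Bound $\sum_k|w_{k,i}-\bar w_i|^2$ by $\sum_k|w_{k,i}-y_i|^2$ and average over $y$. The neurons of agent $k$ are then independent with law $\rho_k^{\nu'}$, so (B.4) applies. Taking the infimum over $\nu'$,

$$
-\log Z\le mN\Big(\inf J+\frac{2G^3}{\tau N}\Big). \tag{B.8}
$$

**Step (C): The entropy of $z$.** The density of $z$ is $Z^{-1}(\kappa m/2\pi)^{Nd/2}\prod_kZ_k(z)$. By (B.7), its differential entropy is at least

$$
mN\,\mathbb EJ(\nu)+\log Z+\frac{Nd}2\log\frac{2\pi}{\kappa m}.
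$$

By (B.1) and the Gaussian maximum-entropy bound, it is at most $\frac{Nd}2\log\big(2\pi e(\frac1d+\frac1{\kappa m})\big)$. Combining these bounds with (B.8) proves (a).

Finally, use $\rho_k^\nu$ as a competitor in $J_k(\nu')$. This gives

$$
\operatorname{avg}_k\big[\mathsf T(\rho_k^\nu,\nu)-\mathsf T(\rho_k^\nu,\nu')\big]\le J(\nu)-J(\nu')\le J(\nu)-\inf J,
$$

so (c) follows from (a). ∎

**Proof of Theorem 2(a, b).** Each $\rho_k^0$ is even, so $0\le\Lambda(v)\le\log\cosh|v|\le|v|^2/2$. Letting $v\to0$ gives $\sigma^2\ge\lambda$, and taking a trace gives $\lambda\ge1/d$. This proves the stated inequalities for $\gamma_c$.

**Step (A): A lower bound on $J$.** For $Q=q(dw|z)\nu(dz)$, inequality (B.6) gives

$$
\mathcal J_k(Q)\ge\Psi_k(\rho_k^0)+\frac\kappa2+\int\Big[\mathrm{KL}(q(\cdot|z)\|\rho_k^0)-\kappa\langle z,\mathbb E_Q[w|z]\rangle+\frac\kappa2|z|^2\Big]d\nu .
$$

Apply the variational inequality inside the integral and average over $k$. This yields

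$$
J(\nu)\ge J(\delta_0)+\int\Big[\frac\kappa2|z|^2-\Lambda(\kappa z)\Big]d\nu\ge J(\delta_0)+\frac\kappa2(1-\kappa\sigma^2)\int|z|^2d\nu. \tag{B.9}
$$

If $\gamma<\gamma_c$, then $\kappa(1-\kappa\sigma^2)=\kappa^2s$. Theorem 1(a) and (B.1) prove (a).

**Step (B): A profitable codeword.** Now let $s=\sigma^2-1/\kappa\in(0,1)$. We claim that

$$
\Gamma:=\max_z\big[\Lambda(\kappa z)-\kappa|z|^2/2\big]\ge s^2/12 .
$$

Choose $v$ with $2\Lambda(v)/|v|^2\ge1/\kappa+s/2$. For $|t|\le1$ we have $\log\cosh t\ge t^2/2-t^4/12$ and $\cosh t-1\le t^2/2+t^4/12$. Hence, for $|v|\le1$, the ratio $2\Lambda(v)/|v|^2$ is within $|v|^2/6$ of $\operatorname{avg}_k\int\langle v/|v|,w\rangle^2d\rho_k^0$.

If $|v|^2<s/2$, rescale $v$ so that $|v|^2=s/2$. This lowers the ratio by at most $s/6$. In either case we obtain $|v|^2\ge s/2$ and a ratio of at least $1/\kappa+s/3$. Taking $z=v/\kappa$ proves the claim.

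**Step (C): A two-point code.** A maximizer $z^*$ exists because $\Lambda(v)\le|v|$. It satisfies $z^*=\nabla\Lambda(\kappa z^*)$, so $0<|z^*|\le1$. Let $\chi_k\propto e^{\kappa\langle z^*,w\rangle}$ be a probability density with respect to $\rho_k^0$. By evenness, $\chi_k\le e^\kappa$. Put $t=s^2e^{-\kappa}/48$ and use the following coupling.

- With probability $t$, take $z=z^*$ and $w\sim\chi_k\rho_k^0$.
- With probability $1-t$, take $z=0$ and $w\sim\frac{1-t\chi_k}{1-t}\rho_k^0$.

The law of $w$ is $\rho_k^0$. Bounding KL by the $\chi^2$-divergence, the second branch contributes at most $t^2e^\kappa/(1-t)\le2t^2e^\kappa$ to $I(w;z)$. Averaging the total cost over $k$ gives

$$
\inf J\le J(\delta_0)-t\Gamma+2t^2e^\kappa\le J(\delta_0)-s^4e^{-\kappa}/1152 .
$$

Together with (B.9) and Theorem 1(a), this gives

$$
\frac{\kappa^2s}2\,\mathbb E\int|z|^2d\nu\ge\frac{s^4e^{-\kappa}}{1152}-\epsilon_{m,N}.
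$$

Now (B.1) proves (b). ∎

### B.2 The Final Window

For $t>0$, the law $\mu^t$ of (1) has a smooth positive density $h$ with respect to $\Pi$. Define

$$
\iota=\iota(t)=\frac1{mN}\int|\nabla\log h|^2d\mu^t .
$$

> **Lemma B.2 (Dissipation).** From any state, $\frac1T\int_1^{1+T}\iota(t)\,dt\le C/T$. The constant is uniform for $\kappa$ in bounded subsets of $[0,\infty)$.

*Proof.* Integration by parts gives $\frac d{dt}\mathrm{KL}(\mu^t\|\Pi)=-\tau mN\iota$. It therefore suffices to show $\mathrm{KL}(\mu^1\|\Pi)\le CmN$. By convexity we may assume a deterministic initial state.

Each neuron gradient of $H$ is at most $G^2/\tau+2\kappa$, so $\operatorname{osc}H\le CmN$. Let $p$ be the time-one law of the process without drift. Girsanov's theorem gives $\mathrm{KL}(\mu^1\|p)\le\frac\tau4\sup|\nabla H|^2\le CmN$. The density of $p$ is a product of $mN$ bounded heat kernels. Hence

$$
\mathrm{KL}(\mu^1\|\Pi)\le\mathrm{KL}(\mu^1\|p)+\sup\log\frac{dp}{d\omega^{\otimes mN}}+\operatorname{osc}H\le CmN.\qquad∎
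$$

We now work at a fixed time and average over time at the end. For a set $A\subseteq[N]$ of neuron indices, use the following notation.

- $\mathcal G_A$ is generated by all of $z$ and by the neurons with indices outside $A$.
- $\mu_k$ is the conditional law of $w_{k,A}$ given $\mathcal G_A$.
- $\hat q_k$ is the law on $\mathbb S^A$ with density proportional to $\exp(-N\mathcal L_k/\tau+\kappa\langle w_{k,A},z_A\rangle)$, the other neurons being frozen.
- $\hat a_k$ is the mean of $\hat q_k$, and $\hat a=\operatorname{avg}_k\hat a_k$.
- $D=\mathbb E[\bar w_A|\mathcal G_A]-\hat a$.
- $I_A=\mathbb E\sum_k\sum_{i\in A}|\nabla_{k,i}\log h|^2$.
- $\Omega_A$ is the event that $|z_i|\le2$ for all $i\in A$.

When $A=\{i\}$ we add a subscript $i$. Note that $\operatorname{avg}_iI_i=m\iota$.

> **Lemma B.3 (Variance Bound out of Equilibrium).** With constants that may also depend on $|A|$,
> $$\sum_k\mathbb E\big[\mathbf 1_{\Omega_A}\mathrm{KL}(\mu_k\|\hat q_k)\big]\le CI_A,\qquad \mathbb P(\Omega_A^c)\le\frac C{m^2}, \tag{B.10}$$
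> $$\sum_k\mathbb E\,\mathrm{TV}^2(\mu_k,\hat q_k)+m\,\mathbb E|D|^2\le C\Big(I_A+\frac1m\Big). \tag{B.11}$$
> For every deterministic unit vector $e\in(\mathbb R^d)^A$,
> $$\mathbb E\operatorname{avg}_k\operatorname{Var}_{\hat q_k}\langle e,w\rangle+\frac m2\,\mathbb E\langle e,\hat a-z_A\rangle^2\le\frac1\kappa+C\Big(I_A+\frac1m\Big). \tag{B.12}$$
> The constants are uniform for $\kappa$ in compact subsets of $(0,\infty)$.

*Proof.* **Step (A): Approximate independence.** By (B.2), the joint conditional law of $(w_{k,A})_k$ is proportional to $h\bigotimes_k\hat q_k$. On $\Omega_A$, each log-density of $\hat q_k$ has oscillation at most $C$. The product therefore satisfies a log-Sobolev inequality with a constant independent of $m$.

Relative entropy to a product dominates the sum of the marginal relative entropies. This gives the first part of (B.10). The second is Markov's inequality for $|\xi_i|^4$. Pinsker's inequality and $|D|\le2\sqrt{|A|}\operatorname{avg}_k\mathrm{TV}(\mu_k,\hat q_k)$ then give (B.11).

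**Step (B): Integration by parts.** View $u=\langle e,\hat a-z_A\rangle$ as a function of $z_A$. Differentiating the exponential tilt gives

$$
\partial_eu=\kappa\operatorname{avg}_k\operatorname{Var}_{\hat q_k}\langle e,w\rangle-1 .
$$

Given the neurons, $z_A-\bar w_A$ is a centered Gaussian with covariance $(\kappa m)^{-1}\mathrm{Id}$. Gaussian integration by parts yields

$$
\mathbb E\big[\langle e,z_A-\bar w_A\rangle u\big]=\frac1{\kappa m}\mathbb E\,\partial_eu .
$$

Since $u$ is $\mathcal G_A$-measurable, the left side equals

$$
-\mathbb Eu^2-\mathbb E[\langle e,D\rangle u]\le-\tfrac12\mathbb Eu^2+\tfrac12\mathbb E|D|^2 .
$$

Multiply by $m$ and apply (B.11) to obtain (B.12). ∎

**Proof of Theorem 3.**

**Step (A): Part (a).** Take $A=[N]$. No neuron is frozen, so all $\hat q_k$ coincide and $N=\operatorname{Tr}\operatorname{Cov}\hat q_1+|\hat a|^2$. Conditional Jensen gives

$$
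N\,\mathbb EM\ge\mathbb E|\hat a+D|^2\ge\mathbb E|\hat a|^2-2\sqrt N\,\mathbb E|D| .
$$

Sum (B.12) over an orthonormal basis. Then use (B.11) and $2\sqrt\iota\le m\iota+1/m$. We obtain $\mathbb E\Xi^2\le d/\kappa+C_N(m\iota+1/m)$. Lemma B.2 finishes the proof.

**Step (B): Part (b) for small $\kappa$.** Freeze all neurons with index other than $i$. Let $\varpi$ be the product over $k$ of the laws proportional to $e^{-N\mathcal L_k/\tau}\omega(dw_{k,i})$. Its factors are even, and its log-Sobolev constant $C_0$ depends only on $(d,G,\tau)$.

Evenness gives $\mathbb E_\varpi e^{\langle v,\bar w_i\rangle}\le e^{|v|^2/(2m)}$. Integrating over a Gaussian $v$ gives $\mathbb E_\varpi e^{m|\bar w_i|^2/4}\le2^{d/2}$.

The conditional law of $(w_{k,i})_k$ is proportional to $h\,e^{\kappa m|\bar w_i|^2/2}\varpi$. The variational and log-Sobolev inequalities therefore give

$$
\frac m4\mathbb E|\bar w_i|^2\le2C_0\big(I_i+\kappa^2m\,\mathbb E|\bar w_i|^2\big)+d .
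$$

If $\kappa\le\kappa_*:=(16C_0)^{-1/2}$, this implies $\mathbb EM\le16C_0\iota+8d/m$. The case $\kappa=0$ is included.

**Step (C): Part (b) for $\kappa_*\le\kappa\le c$.** Take $A=\{i\}$. By evenness, $\hat a_i$ vanishes at $z_i=0$. Its Jacobian is $\kappa\operatorname{avg}_k\operatorname{Cov}\hat q_{k,i}$, which has norm at most $\kappa$. Thus $|\hat a_i-z_i|\ge(1-c)|z_i|$.

Sum (B.12) over a basis, average over $i$, and use (B.1). This gives $\mathbb EM\le C'(\iota+1/m)$. Lemma B.2 finishes both cases. ∎

For the rest of this subsection, Assumption 2 holds. Put $q_{k,i}=q_k^\nu(\cdot|z_i)$, which is $\mathcal G_i$-measurable. Put

$$
\beta=(\iota+1/N+1/m^2)^{1/2},\qquad\text{so that}\qquad \beta\le C(m\iota+1/m+N^{-1/2}).
$$

> **Lemma B.4 (Agents Play Best Responses).**
> $$\operatorname{avg}_{k,i}\mathbb E\big[\mathrm{TV}(\hat q_{k,i},q_{k,i})+\mathrm{TV}(\mu_{k,i},q_{k,i})\big]\le C\beta,$$
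> $$\operatorname{avg}_k\mathbb E\big[\mathcal L_k(\theta_k)-\mathcal L_k(\rho_k^\nu)\big]\le C\beta .$$

*Proof.* Let $U_{k,i}=\log(dq_{k,i}/d\hat q_{k,i})$. Expanding $NF_k(f_k^{-i}+\phi(w)/N)$ to first order gives, uniformly in $w$,

$$
U_{k,i}(w)=\tau^{-1}\langle DF_k(f_k^{-i})-DF_k(f_k^\nu),\phi(w)\rangle+c_{k,i}+O(1/N),
$$

where $c_{k,i}$ does not depend on $w$. Thus $U_{k,i}$ has bounded oscillation. As it is a log-ratio of probability densities, $|U_{k,i}|\le C$.

Convexity gives $\langle DF_k(f_{\theta_k})-DF_k(f_k^\nu),f_{\theta_k}-f_k^\nu\rangle\ge0$. Apply (B.3) with $q_i=q_{k,i}$ and $r=DF_k(f_k^\nu)$, and condition the $i$-th term on $\mathcal G_i$. We obtain

$$
0\le\operatorname{avg}_i\mathbb E\Big[\int U_{k,i}\,d\mu_{k,i}-\mathrm{KL}(q_{k,i}\|\hat q_{k,i})\Big]+\frac CN .
$$

On $\Omega_i$, the integral is at most $\mathrm{KL}(\mu_{k,i}\|\hat q_{k,i})$ by the variational inequality. Off $\Omega_i$ it is at most $C$. Hence (B.10) gives

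$$
\operatorname{avg}_{k,i}\mathbb E\,\mathrm{KL}(q_{k,i}\|\hat q_{k,i})\le C\beta^2 .
$$

Pinsker's inequality and (B.11) prove the first claim.

For the second, convexity gives $\mathcal L_k(\theta_k)-\mathcal L_k(\rho_k^\nu)\le\langle DF_k(f_{\theta_k}),f_{\theta_k}-f_k^\nu\rangle$. Apply (B.3) with $r=0$ and condition on $\mathcal G_i$. The expectation is at most $C\operatorname{avg}_i\mathbb E\,\mathrm{TV}(\mu_{k,i},q_{k,i})+C/N$. ∎

**Proof of Theorem 2(c).** The law $\rho_k^0$ has mean zero and minimizes $\Psi_k$. Inequality (B.5) therefore gives

$$
\mathrm{KL}(\rho_k^0\otimes\nu\,\|\,P_k^\nu)\le\kappa\,\mathbb E_{P_k^\nu}\langle w,z\rangle\le\kappa\int|z|\,d\nu .
$$

So $\operatorname{avg}_i\mathrm{TV}(\rho_k^0,q_{k,i})\le(\frac\kappa2\int|z|d\nu)^{1/2}$.

The variance of a variable in $[-1,1]$ is $5$-Lipschitz in total variation. Apply (B.12) with $A=\{i\}$ and a unit eigenvector $e$ for $\lambda$. Then use Lemma B.4, (B.1), Jensen's inequality and Lemma B.2. The result is

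$$
\lambda\le\frac1\kappa+4\sqrt\kappa\Big(\mathbb E_TM+\frac d{\kappa m}\Big)^{1/4}+C\,\mathrm{err}.
$$

Rearrange, using $(x-y)_+^4\ge x^4-4y$ for $x\in[0,1]$ and $y\ge0$. ∎

**Proof of Theorem 4.**

**Step (A): Consensus error.** Since the neurons have unit norm,

$$
1=\operatorname{avg}_k\operatorname{Tr}\operatorname{Cov}\hat q_{k,i}+\operatorname{avg}_k|\hat a_{k,i}-\hat a_i|^2+|\hat a_i|^2 .
$$

Take expectations and average over $i$. The three terms are bounded as follows.

- The first is at most $d/\kappa+C(m\iota+1/m)$, by (B.12).
- The second is at most $\mathbb E\zeta^2(\nu)+C\beta$, by Lemma B.4.
- The third is at most $\mathbb EM+2\operatorname{avg}_i\mathbb E|D_i|\le\mathbb EM+C\beta$, by (B.11).

Always $\zeta^2(\nu)\le1$. Also $\int|z|^2d\nu>4$ forces $\operatorname{avg}_i|z_i-\bar w_i|^2>1$, which has probability at most $d/(\kappa m)$. Hence $\mathbb E\zeta^2(\nu)\le\zeta^2+d/(\kappa m)$. Lemma B.2 proves (a).

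**Step (B): Local risk.** Compare $P_k^\nu$ with $\rho_k^0\otimes\nu$ in $\mathcal J_k$, and drop the nonnegative entropy of $P_k^\nu$. This gives

$$
\mathcal L_k(\rho_k^\nu)\le\tau\Psi_k(\rho_k^0)+2\gamma\int|z|\,d\nu .
$$

By (B.1), $\mathbb E\int|z|d\nu\le1+C/m$. Lemmas B.4 and B.2 prove (b).

**Step (C): Shared minimizers.** Equal losses have equal best responses, so $\zeta=0$. In the general case, let $\mathcal M$ be the common set of minimizers, and let $\mathcal E_j=\mathcal L_j-\min\mathcal L_j$ for each member $j$ of the family. Define

$$
\mathcal R(Q)=\mathrm{KL}(Q_w\|\omega)+I(w;z)-\kappa\mathbb E_Q\langle w,z\rangle,\qquad
\mathcal R^*(\nu)=\inf\{\mathcal R(Q):Q_w\in\mathcal M,\ Q_z=\nu\}.
$$

The function $\mathcal R^*$ is finite by assumption. It is also $\kappa$-Lipschitz in $W_1$. Indeed, passing $z$ through an optimal coupling to another marginal cannot increase $I(w;z)$, and changes the last term by at most $\kappa W_1$.

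Take $\tau_n\to0$ and measures $\nu_n$ with second moments at most $4$. Let $P_{j,n}$ be the best responses. Along a subsequence, $\nu_n\to\nu_\infty$ in $W_1$ and $P_{j,n}\to P_j$ weakly for every $j$. Choose $Q_n$ admissible for $\mathcal R^*(\nu_n)$ and within $1/n$ of the infimum. The same $Q_n$ serves every $j$, and (B.5) reads

$$
\frac{\mathcal E_j\big((P_{j,n})_w\big)}{\tau_n}+\mathrm{KL}(Q_n\|P_{j,n})\le\mathcal R(Q_n)-\mathcal R(P_{j,n}). \tag{B.13}
$$

The right side is bounded above, since $\mathcal R(P_{j,n})\ge-2\kappa$. Weak continuity of $\mathcal L_j$ gives $(P_j)_w\in\mathcal M$. Lower semicontinuity of relative entropy and uniform integrability of $z$ then give

$$
\liminf_n\mathcal R(P_{j,n})\ge\mathcal R(P_j)\ge\mathcal R^*(\nu_\infty)=\lim_n\mathcal R(Q_n).
$$

So $\mathrm{KL}(Q_n\|P_{j,n})\to0$ for every $j$. By Pinsker's inequality for the conditional laws,

$$
\int\big|a_j^{\nu_n}(z)-\mathbb E_{Q_n}[w|z]\big|^2d\nu_n\le2\,\mathrm{KL}(Q_n\|P_{j,n})\to0 .
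$$

The maximum of the left side over $j$ bounds $\zeta^2(\nu_n)$, for every $m$ and every assignment of losses to agents. The sequences were arbitrary, which proves (c). ∎

### B.3 Label Skew

**Proof of Theorem 5.** We center all logit vectors so that their coordinates sum to zero. Constants $c_1,c_2,\dots$ do not depend on $\tau,\gamma,m,N$ or $T$.

**Step (A): The local problems.** Let agent $k$ favor class $j$, with prior $\pi$. By Bayes' rule, its posterior has logits $g_k^*=g^*+\ell e_j$. Its input law has a density with respect to that of $\mathcal D$, bounded above and away from zero.

The optimal bias satisfies $\mathbb E\operatorname{softmax}(f+b)_y=\pi_y$. If $\|f\|\le G$, then $\operatorname{softmax}(b)_y$ is within a factor $e^{2G}$ of $\pi_y$. The biases are therefore uniformly bounded.

On bounded centered logits, log-sum-exp is strongly convex. This has three consequences.

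- By the implicit function theorem, the losses $F_k$ have the regularity required in Assumption 2.
- A measure $\rho$ minimizes $\mathcal L_k$ exactly when the centered function $f_\rho-f_{\rho^*}$ is $\mathcal D$-almost surely constant. This condition is the same for all agents, so Theorem 4(c) applies.
- With $g_k=f_{\theta_k}+b_k$ and $\mathcal E_k=\mathcal L_k(\theta_k)-\min\mathcal L_k$, we have $\|g_k-g_k^*\|_{L^2(\mathcal D)}^2\le c_1\mathcal E_k$.

Theorem 4(b) gives

$$
\operatorname{avg}_k\mathbb E_T\mathcal E_k\le\bar{\mathcal E}:=\tau\mathrm{KL}(\rho^*\|\omega)+2\gamma+C\,\mathrm{err}.
$$

**Step (B): The merged model.** Each class is favored equally often, so $\operatorname{avg}_kg_k^*=g^*$ after centering. Let $\bar g=f_{\bar\theta}+\operatorname{avg}_kb_k$. By (2) and Theorem 4(a),

$$
\mathbb E_T\|\bar g-g^*\|_{L^1(\mathcal D)}\le\frac G2\Big(\frac d\kappa+\zeta^2+C\,\mathrm{err}\Big)+\sqrt{c_1\bar{\mathcal E}} .
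$$

Cross-entropy is $\sqrt2$-Lipschitz in the logits. The accuracy lost at an input is at most twice the largest error in the class probabilities, hence at most $2|\bar g-g^*|$. Both deficits are therefore at most twice the right side.

For $\kappa=2Gd/\varepsilon$, the term $d/\kappa$ contributes $\varepsilon/2$. The other terms contribute at most $\varepsilon/2$ once $\tau$, and then $\mathrm{err}$, are small enough.

**Step (C): The local models.** Agent $k$ predicts its favored class at every input where $|g_k-g_k^*|<(\ell-o)/\sqrt2$. That class has probability $1/K$ under $\mathcal D$. By Markov's inequality,

$$
\operatorname{avg}_k\mathbb E_T\mathrm{Acc}(\text{agent }k)\le\frac1K+\frac{2c_1\bar{\mathcal E}}{(\ell-o)^2}.
$$

This is at most $1/K+\varepsilon$ for small $\tau$ and $\mathrm{err}$, which completes (a).

**Step (D): Too little communication.** Let the rate lie in $[0,\tau/2]$. By (2) and Theorem 3(b), $\mathbb E_T\|f_{\bar\theta}\|\le\frac G2C'(1/T+1/m)$, uniformly in the rate. The merged logits are thus within this expected distance of the constant vector $\operatorname{avg}_kb_k$. Every constant predictor has cross-entropy at least $\log K$ on balanced classes. Taking $m$ and $T$ large proves (b). ∎
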